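\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\meas}{\operatorname{meas}}
\numberwithin{equation}{section}

\title{Accuracy versus spurious minima\\ for the time crisis problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we prove a lower bound for the approximation of the time crisis problem by controls taken in a fixed finite-dimensional space, that is, without the change of time used by Bayen and Pfeiffer in their second-order analysis. The time of crisis is weighted by a price that ranges over an interval. We assume that the optimal control is unique and piecewise Lipschitz, that it jumps at crossing times which move with the price, and that quadratic growth holds after the change of time. Suppose that, for every price, a space contains an $\eps$-optimal control and has only $E$-optimal local minimizers, where $\eps\le E$ are small. Then its dimension is at least $c\,(1+\log(E/\eps))/\sqrt{\eps E}$. We construct an example in which this order is attained for all such $\eps$ and $E$. Under the same assumptions, the error of a space of dimension $N$, taken uniformly over the prices, is at least of order $N^{-2}$. Spaces that achieve this order have, for most prices, at least $cN$ local minimizers whose costs stay away from the optimal value.
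\end{abstract}

\section{Introduction}

Consider a control system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x(0)=x_0,
\end{equation}
a closed set $K\subset\R^n$, and a terminal pay-off $\phi$. The \emph{time crisis problem} over $[0,T]$ reads
\begin{equation}\label{TC}\tag{$\mathrm{TC}_\lambda$}
\inf_{u(\cdot)}\ J_\lambda(u):=\phi(x_u(T))+\lambda\int_0^T\mathds{1}_{K^c}(x_u(t))\,\dd t,
\end{equation}
where $x_u$ solves \eqref{sys} and $\lambda>0$ is the price of one unit of time spent outside $K$. The time of crisis was introduced in \cite{DSP}. First-order conditions were obtained in \cite{BR} for trajectories that cross the boundary of $K$ transversely, and in \cite{BBR} under a weaker hypothesis. Bayen and Pfeiffer \cite{BP} proved second-order necessary conditions. Their method, which goes back to \cite{DK} (see also \cite{BBB}), is a change of time that fixes the crossing times and turns their original values into optimization variables. They conclude by suggesting that it could also serve for numerical purposes.

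The change of time requires the number of crossings to be known. It would be simpler to work with additive variations of $u$ and, for computations, to minimize $J_\lambda$ over a finite-dimensional space of controls. The conditions of \cite{BP} do not extend to the corresponding local minimizers: Proposition \ref{weak} below exhibits a continuum of strict $L^\infty$-local minimizers that have no Lagrange multiplier. One may still hope that a well-chosen space avoids such spurious minimizers while approximating the solution accurately.

The aim of this paper is to determine how far this is possible. We fix an interval of prices and a space of controls that does not depend on the price. We assume that the solutions are unique and piecewise Lipschitz, that they jump at crossing times which move with the price, and that they satisfy a quadratic growth condition in the variables of \cite{BP}. For a single transverse crossing and an interior control that acts on the normal velocity, these assumptions follow from uniqueness and the strict form of the conditions of \cite{BP} at one price (Proposition \ref{strict}).

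Suppose that, for every price, the best control of the space is within $\eps$ of the optimal value and every local minimizer is within $E$ of it, where $\eps\le E$ are small. We prove that the dimension $N$ is then at least a constant multiple of
\begin{equation}\label{Nstar}
N^*(\eps,E):=\frac{1+\log(E/\eps)}{\sqrt{\eps E}}
\end{equation}
(Theorem \ref{main}). In particular $E\ge c/N$, and any gain in accuracy beyond $1/N$ is paid for by worse local minimizers. The best possible accuracy is of order $N^{-2}$. It forces, for most prices, at least $cN$ local minimizers whose costs stay away from the optimal value (Theorem \ref{many} and Corollary \ref{seq}). In an explicit example, the order \eqref{Nstar}, logarithm included, is attained for all small $\eps\le E$ (Theorem \ref{sharp}). After the change of time, the same example is solved exactly with two scalar variables and has no spurious minimizer.

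Two groups of earlier results are close to ours. The first concerns discontinuous dynamics. Stewart and Anitescu \cite{SA} showed that fixed-step integration gives wrong derivatives, which produces spurious minima \cite{NAD}. This defect is removed by detecting the switches in the integrator \cite{NSAD}. Here the state and the cost are computed exactly, and the spurious minima come from the space of controls alone. On a grid, the mechanism is analogous to the Peierls--Nabarro pinning of a dislocation by a lattice \cite{Nab}, but we assume no grid. The second group concerns Kolmogorov widths. Functions with a moving jump have width of order $N^{-1/2}$ in $L^2$ \cite[Section 5.1]{OR}, \cite{GU}, and slowly decaying widths in optimal control are studied in \cite{KLM}. Such estimates concern the best approximation and give no information on local minimizers. Our proof shows that, in the absence of spurious minimizers, a space has to resolve the moving jump at many scales. To our knowledge, no trade-off of the type \eqref{Nstar} was known.

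Section \ref{sec-set} states the assumptions. Section \ref{sec-struct} describes almost optimal controls and relates the assumptions to the conditions of \cite{BP}. The lower bounds are proved in Section \ref{sec-low}, for any finite number of crossing times, and the example is treated in Section \ref{sec-ex}.

\section{Setting of the problem and assumptions}\label{sec-set}

We write $\|\cdot\|$ for the $L^2$-norm, $|I|$ for the length of an interval, and $\meas$ for the outer Lebesgue measure. On vectors, $|\cdot|$ is the euclidean norm, except on vectors of crossing times, where it is the maximum norm. The data satisfy the following standing assumptions.
\begin{itemize}
\item One has $K=\{x\in\R^n\,;\,g(x)\le0\}$, and $f$, $g$, $\phi$ are of class $C^2$.
\item The control set $U\subset\R^m$ is non-empty and compact, the sets $f(x,U)$ are convex, and $|f(x,u)|/(1+|x|)$ is bounded on $\R^n\times U$.
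\end{itemize}
The set $\cU$ of measurable controls $u:[0,T]\to U$ is equipped with the $L^2$-distance. We set
$$
\theta(u):=\int_0^T\mathds{1}_{K^c}(x_u(t))\,\dd t,\qquad V(\lambda):=\inf_{\cU}J_\lambda,\qquad e_\lambda(u):=J_\lambda(u)-V(\lambda),
$$
and we call $e_\lambda(u)$ the \emph{excess} of $u$. The mapping $u\mapsto x_u$ is continuous into $C([0,T];\R^n)$, and its range is compact by Filippov's theorem (see, \emph{e.g.}, \cite{Vinter}). Since $K^c$ is open, Fatou's lemma shows that $\theta$ and $J_\lambda$ are lower semicontinuous with respect to the trajectory. The function $V$ is $T$-Lipschitz.

Let us recall the change of time of \cite{BP}. Given $0=\tau_0<\tau_1<\dots<\tau_r<\tau_{r+1}=T$, let $\pi_\tau:[0,r+1]\to[0,T]$ be the function that is affine between consecutive integers and satisfies $\pi_\tau(j)=\tau_j$. With a pair $z=(\tilde u,\tau)$, where $\tilde u:[0,r+1]\to U$ is measurable, we associate the solution of $\tilde x'=\pi_\tau'f(\tilde x,\tilde u)$, $\tilde x(0)=x_0$. The transformed problem is
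\begin{equation}\label{P}\tag{$\mathrm{P}_\lambda$}
\inf_z\ \tilde J_\lambda(z):=\phi(\tilde x(r+1))+\lambda\Theta(\tau)\quad\text{s.t.}\quad g(\tilde x(j))=0,\quad 1\le j\le r,
\end{equation}
where $\Theta(\tau):=\sum_{j\le r,\ j\text{ odd}}(\tau_{j+1}-\tau_j)$.

We fix a compact interval $\Lambda\subset(0,\infty)$ of positive length, an integer $r\ge1$, and times $0=a_0<\dots<a_r=T$, and we put $Z_j:=(a_{j-1},a_j)$. The following hypotheses are required for all $\lambda,\mu\in\Lambda$ and $1\le j\le r$, with one constant $L\ge1$.
\begin{enumerate}[(H1)]
\item Problem \eqref{TC} has a unique solution $u^\lambda$, with trajectory $x^\lambda$. The function $g\circ x^\lambda$ is negative at $0$, has exactly $r$ zeros $\tau^\lambda_1\in Z_1,\dots,\tau^\lambda_r\in Z_r$ in $[0,T]$, and changes sign at each of them.
\item The control $u^\lambda$ is $L$-Lipschitz on each of the $r+1$ open intervals delimited by these times, and its jumps $b_j^\lambda:=u^\lambda(\tau_j^\lambda+)-u^\lambda(\tau_j^\lambda-)$ satisfy $|b^\lambda_j|\ge1/L$.
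\item One has $L^{-1}|\lambda-\mu|\le|\tau_j^\lambda-\tau_j^\mu|\le L|\lambda-\mu|$.
\item Set $\tilde u^\lambda:=u^\lambda\circ\pi_{\tau^\lambda}$, $\tilde x^\lambda:=x^\lambda\circ\pi_{\tau^\lambda}$ and $z^\lambda:=(\tilde u^\lambda,\tau^\lambda)$. Every feasible pair $z$ of \eqref{P} with $\|\tilde x-\tilde x^\lambda\|_\infty+|\tau-\tau^\lambda|\le1/L$ satisfies
\begin{equation}\label{growth}
\|\tilde u-\tilde u^\lambda\|^2+|\tau-\tau^\lambda|^2\le L\big(\tilde J_\lambda(z)-\tilde J_\lambda(z^\lambda)\big).
\end{equation}
\end{enumerate}

We now define the approximations to which our bounds apply.

\begin{defi}
{\rm(i)} A \emph{trial set of dimension at most $N$}, where $N\ge1$, is a non-empty closed set $\cA\subset\cU$ contained in a linear subspace $S$ of $L^2(0,T;\R^m)$ with $\dim S\le N$.

{\rm(ii)} A \emph{trap} of $J_\lambda$ in $\cA$ is a non-empty, relatively open and closed subset $\cC$ of some sublevel set $\{v\in\cA\,;\,J_\lambda(v)\le h\}$. It is an \emph{$E$-trap} if $e_\lambda>E$ on $\cC$.
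\end{defi}

\begin{rem}\label{rem-trap}
The basic example of a trial set is $\cA=S\cap\cU$. Trial sets and traps are compact. A minimizer of $J_\lambda$ on a trap is a local minimizer on $\cA$, because nearby points of $\cA$ either belong to the trap or have a cost larger than $h$. Moreover, a continuous path in $\cA$ along which $J_\lambda$ does not increase cannot leave a trap.
\end{rem}

\section{Structure of almost optimal controls}\label{sec-struct}

\subsection{Crossing times of a competitor}

An almost optimal trajectory may meet $\partial K$ infinitely often, so we first select $r$ crossing times. Suppose that $(-1)^{j+1}g(x_u(a_j))>0$ for $0\le j\le r$. We then define $\tau_j(u)$ as the last zero of $g\circ x_u$ in $Z_j$ if $j$ is odd, and as the first one if $j$ is even. The pair $z(u):=(u\circ\pi_{\tau(u)},\tau(u))$ is feasible for \eqref{P} and does not depend on $\lambda$. For odd $j$, the trajectory lies in $K^c$ on $(\tau_j(u),\tau_{j+1}(u))$. Hence
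\begin{equation}\label{compare}
J_\lambda(u)-\tilde J_\lambda(z(u))=\lambda\big(\theta(u)-\Theta(\tau(u))\big)\ge0 .
\end{equation}

\begin{lem}\label{compact}
Assume that {\rm(H1)} holds at a price $\mu$. Let $\mu_k\to\mu$ and $e_{\mu_k}(u_k)\to0$. Then $\tau(u_k)$ is defined for large $k$, $\tau(u_k)\to\tau^\mu$, and $x_{u_k}\circ\pi_{\tau(u_k)}\to\tilde x^\mu$ uniformly.
\end{lem}

\begin{proof}
Every uniform limit point of $(x_{u_k})$ is a trajectory $x_u$, and $J_\mu(u)\le V(\mu)$ by lower semicontinuity. By uniqueness and compactness, $x_{u_k}\to x^\mu$ uniformly. Thus the signs at the times $a_j$ are the required ones for large $k$. Every limit point of $\tau_j(u_k)$ is a zero of $g\circ x^\mu$ in the closure of $Z_j$, so it equals $\tau_j^\mu$. The last assertion follows.
\end{proof}

Let $\chi_t:=\mathds{1}_{(t,T)}$. By (H2), we can write $u^\mu=\ell^\mu+\sum_jb_j^\mu\chi_{\tau_j^\mu}$, where $\ell^\mu$ is $L$-Lipschitz on $[0,T]$. The next lemma says that an almost optimal control is obtained from $u^\mu$, up to a small error, by moving the jumps.

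\begin{lem}\label{structure}
Assume {\rm(H1)--(H4)}. There are $e_0>0$ and $C_1\ge1$ such that, if $\mu\in\Lambda$ and $e_\mu(u)\le e_0$, then $\tau(u)$ is defined and each of the quantities
$$
|\tau(u)-\tau^\mu|^2,\qquad|\theta(u)-\Theta(\tau(u))|,\qquad\Big\|u-\ell^\mu-\sum_{j=1}^rb_j^\mu\chi_{\tau_j(u)}\Big\|^2
$$
is at most $C_1e_\mu(u)$.
\end{lem}

\begin{proof}
For $e_0$ small enough, $z(u)$ is defined and lies in the neighborhood of $z^\mu$ described in (H4). Indeed, we could otherwise find counterexamples with $\mu_k\to\mu\in\Lambda$ and $e_{\mu_k}(u_k)\to0$, contradicting Lemma \ref{compact} applied to $(u_k)$ and to $(u^{\mu_k})$.

Write $z(u)=(\tilde u,\tau)$. Since $\tilde J_\mu(z^\mu)=V(\mu)$, relations \eqref{growth} and \eqref{compare} give
$$
L^{-1}\big(\|\tilde u-\tilde u^\mu\|^2+|\tau-\tau^\mu|^2\big)+\mu\,|\theta(u)-\Theta(\tau)|\le e_\mu(u).
$$
This bounds the first two quantities. The increasing mapping $\psi:=\pi_{\tau^\mu}\circ\pi_\tau^{-1}$ sends $\tau_j$ to $\tau_j^\mu$ and satisfies $|\psi(t)-t|\le|\tau-\tau^\mu|$. Therefore $u^\mu\circ\psi=\ell^\mu\circ\psi+\sum_jb_j^\mu\chi_{\tau_j}$. The third bound now follows from
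$\|u-u^\mu\circ\psi\|^2\le T\|\tilde u-\tilde u^\mu\|^2$ and $\|\ell^\mu\circ\psi-\ell^\mu\|^2\le TL^2|\tau-\tau^\mu|^2$.
\end{proof}

\subsection{Link with the second-order conditions}

This subsection, which is not used later, shows that (H1)--(H4) can be checked at a single price. We take $r=1$ and set $G(z):=g(\tilde x(1))$. Given $z$ and $\gamma\in\R$, we define the Hamiltonian and the costate by
\begin{gather*}
H(s,x,v,\tau):=\pi_\tau'(s)\,p(s)\cdot f(x,v),\qquad p'=-\nabla_xH(s,\tilde x,\tilde u,\tau),\\
p(2)=\nabla\phi(\tilde x(2)),\qquad p(1-)=p(1+)+\gamma\nabla g(\tilde x(1)).
\end{gather*}
The Lagrangian $\tilde J_\lambda+\gamma G$ is stationary at $z$ when
\begin{equation}\label{KKT}
\nabla_vH(\cdot,\tilde x,\tilde u,\tau)=0,\qquad\int_0^2\partial_\tau H(s,\tilde x,\tilde u,\tau)\,\dd s-\lambda=0 .
\end{equation}
Its Hessian in a direction $h=(\delta u,\delta\tau)\in L^2\times\R$, with linearized state $\delta x$, is
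$$
\Omega(h)=D^2\phi\,(\delta x(2))^2+\gamma D^2g\,(\delta x(1))^2+\int_0^2D^2H\,(\delta x,\delta u,\delta\tau)^2\,\dd s .
$$
For a control with values in the interior of $U$, the necessary conditions of \cite[Theorem 4.1 and Proposition 4.1]{BP}, written in the variable $s$, are \eqref{KKT} together with the case $\alpha=0$ of
\begin{equation}\label{SOC}
\begin{gathered}
H(s,\tilde x(s),v,\tau)-H(s,\tilde x(s),\tilde u(s),\tau)\ge\alpha|v-\tilde u(s)|^2\quad\text{for all $v\in U$ and a.e.\ $s$},\\
\Omega(h)\ge\alpha\|h\|^2\quad\text{for all }h\in\ker DG(z).
\end{gathered}
\end{equation}
Let $X:=C([0,1];\R^m)\times C([1,2];\R^m)$, regarded as a space of controls on $[0,2]$.

\begin{prop}\label{strict}
Assume that {\rm(H1)} holds with $r=1$ at a price $\bar\lambda>0$, with solution $\bar u$, trajectory $\bar x$ and crossing time $\bar\tau$. Suppose that $\bar u\circ\pi_{\bar\tau}$ is an element of $X$ with values in the interior of $U$, and that
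\begin{equation}\label{transv}
\nabla g(\bar x(\bar\tau))\cdot f(\bar x(\bar\tau),\bar u(\bar\tau\pm))>0,\qquad
D_uf(\bar x(\bar\tau),\bar u(\bar\tau-))^\top\nabla g(\bar x(\bar\tau))\ne0 .
\end{equation}
If $\bar z:=(\bar u\circ\pi_{\bar\tau},\bar\tau)$ satisfies \eqref{KKT} and \eqref{SOC} at $\bar\lambda$ for some $\bar\gamma\in\R$ and $\alpha>0$, then {\rm(H1)--(H4)} hold on an interval $\Lambda$ centered at $\bar\lambda$.
\end{prop}

\begin{proof}
In this proof, $\Omega$ and $DG$ are taken at $(\bar z,\bar\gamma)$. The second condition in \eqref{transv} implies $D_{\tilde u}G\ne0$, since the function representing this derivative has a non-zero limit at $s=1-$.

\emph{Step 1: a branch of stationary points.} Equations \eqref{KKT} and $G=0$ define a $C^1$ mapping of $(z,\gamma,\lambda)$ from an open subset of $X\times\R^3$ into $X\times\R^2$. By \eqref{SOC}, $\nabla^2_{vv}H\ge2\alpha I$ along $\bar z$. By Ascoli's theorem, the derivative with respect to $(z,\gamma)$ is a compact perturbation of the isomorphism $(\delta u,\delta\tau,\delta\gamma)\mapsto(\nabla^2_{vv}H\,\delta u,\delta\tau,\delta\gamma)$. An element $(h,\delta\gamma)$ of its kernel satisfies $DG\,h=0$ and $\Omega(h,\cdot)+\delta\gamma\,DG=0$. Then $\Omega(h)=0$, so $h=0$ and $\delta\gamma=0$. The derivative is thus invertible, and we obtain a $C^1$ branch $(z^\lambda,\gamma^\lambda)$ of solutions through $(\bar z,\bar\gamma)$.

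The derivative $h$ of $z^\lambda$ at $\bar\lambda$ lies in $\ker DG$ and satisfies $\Omega(h,k)=k_\tau$ for all $k=(k_u,k_\tau)\in\ker DG$. As $D_{\tilde u}G\neq0$, some such $k$ has $k_\tau\ne0$. Hence $h\ne0$ and $h_\tau=\Omega(h)>0$. This gives (H3) for the branch.

The finite-dimensional implicit function theorem, applied to $\nabla_vH=0$, shows that $\tilde u^\lambda$ is Lipschitz on each arc, uniformly in $\lambda$. Consequently $p\cdot f(\tilde x^\lambda,\tilde u^\lambda)$ has zero derivative on each arc. By \eqref{KKT}, its two values differ by $\lambda$. If $\bar u$ were continuous at $\bar\tau$, the equations $\nabla_vH=0$ at $1-$ and $1+$ and \eqref{transv} would give $\bar\gamma=0$, and the two values would be equal. Thus $\bar u$ jumps, and (H2) holds for the branch.

\emph{Step 2: uniform growth.} We use the splitting of a variation into a small and a large part, as in \cite{BDP}. The first inequality of \eqref{SOC} persists along the branch with a smaller constant, by Taylor's formula for $v$ near $\tilde u^\lambda(s)$ and by continuity elsewhere. Suppose that there is no $L$ for which the branch satisfies (H4) whenever $|\lambda-\bar\lambda|\le1/L$. We then have sequences of prices $\lambda\to\bar\lambda$ and of feasible pairs $z$ whose differences $\Delta u,\Delta\tau,\Delta x,\Delta\tilde J$ with respect to $z^\lambda$ satisfy
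$$
\xi:=\|\Delta x\|_\infty+|\Delta\tau|\to0,\qquad\sigma^2:=\|\Delta u\|^2+|\Delta\tau|^2>0,\qquad\Delta\tilde J\le o(\sigma^2).
$$
Gronwall's lemma gives $\xi=O(\sigma)$. Integrating by parts with the costate of $z^\lambda$ and using \eqref{KKT}, we find
$$
\Delta\tilde J=\int_0^2R\,\dd s+\tfrac12D^2\phi\,(\Delta x(2))^2+\tfrac12\gamma^\lambda D^2g\,(\Delta x(1))^2+o(\xi^2),
$$
where $R:=\Delta H-\nabla_xH\cdot\Delta x-\partial_\tau H\,\Delta\tau$ and the derivatives are taken along $z^\lambda$. Up to an error $O(\xi^2+\xi|\Delta u|)$, $R$ is the increment of $H$ in the control variable alone. Hence
\begin{equation}\label{Rbound}
R\ge\alpha'|\Delta u|^2-C\xi^2
\end{equation}
for some $\alpha',C>0$. It follows that $\sigma=O(\xi)\to0$.

The set $\mathcal D:=\{s\,;\,|\Delta u(s)|>\sqrt\sigma\}$ has measure at most $\sigma$, and $\int_{\mathcal D}|\Delta u|\le\sigma^{3/2}$. Let $h:=(\mathds{1}_{\mathcal D^c}\Delta u,\Delta\tau)$, with linearized state $\delta x$ at $\bar z$. By Gronwall's lemma, $\|\Delta x-\delta x\|_\infty=o(\sigma)$. Using Taylor's formula outside $\mathcal D$ and \eqref{Rbound} on $\mathcal D$, we get
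$$
\Delta\tilde J\ge\tfrac12\Omega(h)+\alpha'\|\mathds{1}_{\mathcal D}\Delta u\|^2-o(\sigma^2).
$$
Feasibility gives $DG\,h=o(\sigma)$. So $h$ is within $o(\sigma)$ of $\ker DG$, and $\Omega(h)\ge\alpha\|h\|^2-o(\sigma^2)$. This contradicts $\Delta\tilde J\le o(\sigma^2)$.

\emph{Step 3: global optimality.} Let $\lambda$ be close to $\bar\lambda$ and set $u^\lambda:=\tilde u^\lambda\circ\pi_{\tau^\lambda}^{-1}$. By the first condition in \eqref{transv}, $g\circ\tilde x^\lambda$ is strictly increasing on a fixed neighborhood of $s=1$. Elsewhere it has the sign of $g\circ\tilde x^{\bar\lambda}$. Thus $u^\lambda$ has the sign pattern of (H1), and $J_\lambda(u^\lambda)=\tilde J_\lambda(z^\lambda)$. Let $u$ be any solution of \eqref{TC}. By Lemma \ref{compact} at the price $\bar\lambda$, Step 2 applies to $z(u)$. By \eqref{compare}, $\tilde J_\lambda(z(u))\le J_\lambda(u)\le\tilde J_\lambda(z^\lambda)$. Hence $z(u)=z^\lambda$ and $u=u^\lambda$.
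\end{proof}

\section{Lower bounds for arbitrary trial sets}\label{sec-low}

In this section we assume (H1)--(H4) and consider a trial set $\cA\subset S$ of dimension at most $N$. The constants depend on the problem and on the objects fixed in Section \ref{sec-set}, but not on $\cA$, $N$, $\eps$ or $E$.

\subsection{Localization of the dimension}

We use a local form of the classical trace argument for widths (see, \emph{e.g.}, \cite{Mal}). For each $j$, choose an orthonormal basis $(\psi_{j,i})_i$ of $\{v|_{Z_j}\,;\,v\in S\}$ in $L^2(Z_j;\R^m)$. Let $\nu$ be the measure on $[0,T]$ with density $\sum_i|\psi_{j,i}|^2$ on $Z_j$. By construction and by the Cauchy--Schwarz inequality,
\begin{equation}\label{nu}
\nu([0,T])\le rN,\qquad\|v\|^2_{L^2(I)}\le\nu(I)\,\|v\|^2_{L^2(Z_j)}\quad\text{for }v\in S,\ I\subset Z_j .
\end{equation}
We set $B:=36L^2C_1$.

\begin{lem}\label{pair}
Let $\mu\in\Lambda$, $0<w\le e_0$, and let $u,v\in\cA$ satisfy $e_\mu(u)\le w$ and $e_\mu(v)\le w$. Given $j$, let $I$ be the interval with endpoints $\tau_j(u)$ and $\tau_j(v)$.
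\begin{enumerate}[\rm(i)]
\item If $\|u-v\|^2\le w$, then $|I|\le Bw$.
\item If $|I|\ge Bw$, then $\nu(I)\ge1/4$.
\end{enumerate}
\end{lem}

\begin{proof}
For $i\ne j$, the function $\chi_{\tau_i(u)}-\chi_{\tau_i(v)}$ vanishes on $Z_j$. By Lemma \ref{structure}, we thus have
$$
u-v=\pm b_j^\mu\mathds{1}_I+R\quad\text{on }Z_j,\qquad\|R\|_{L^2(Z_j)}\le2\sqrt{C_1w}.
$$
Put $\beta:=|b_j^\mu|\sqrt{|I|}\ge\sqrt{|I|}/L$. In case (i), $\beta\le3\sqrt{C_1w}$, which gives the claim. In case (ii), $\|R\|_{L^2(Z_j)}\le\beta/3$. Hence $\|u-v\|_{L^2(I)}\ge2\beta/3$ and $\|u-v\|_{L^2(Z_j)}\le4\beta/3$, and we conclude with \eqref{nu}.
\end{proof}

\subsection{The cost of a descent}

We now take a control that is almost optimal for a price $\mu$ and let it descend for a nearby price $\lambda$. Either it is trapped, or its jumps can move, in which case they are resolved by $S$ at many scales. We set $C_2:=1+\sqrt{C_1}$ and, for a given $\eps>0$,
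$$
Y_\mu:=\bigcup_{j=1}^r\big\{t\in Z_j\,;\,|t-\tau_j^\mu|\le C_2\sqrt\eps\big\}.
$$

\begin{prop}\label{dicho}
There are $\eta_0,\kappa>0$ with the following property. Let $0<\sqrt\eps\le\eta\le\eta_0$, let $\lambda,\mu\in\Lambda$ satisfy $|\lambda-\mu|\le\eta$, and suppose that $\min_\cA e_\mu\le\eps$. Then at least one of the following holds:
\begin{enumerate}[\rm(a)]
\item $J_\lambda$ has a trap $\cC$ such that $|\tau(v)-\tau^\mu|\le C_2\sqrt\eps$ for all $v\in\cC$;
\item $\nu(Y_\mu)\ge\kappa\,\eta^{-1}\big(1+\log(\eta^2/\eps)\big)$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\eta_0$ such that $42rB\eta_0\le1$ and $7r(1+T)\eta_0\le e_0$. All the levels $w$ used below are then at most $e_0$. Take $u\in\cA$ with $e_\mu(u)\le\eps$, and let $\Sigma:=\{v\in\cA\,;\,J_\lambda(v)\le J_\lambda(u)\}$. Since $J_\mu=J_\lambda+(\mu-\lambda)\theta$, every $v\in\Sigma$ satisfies
$$
e_\mu(v)\le\eps+\eta|\theta(v)-\theta(u)|\le e_0 .
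$$
So $d(v):=|\tau(v)-\tau(u)|$ is defined on $\Sigma$, and Lemma \ref{structure} gives $|\theta(v)-\theta(u)|\le r\,d(v)+C_1e_\mu(v)+C_1\eps$. As $C_1\eta\le1/2$, we obtain
\begin{equation}\label{cone}
e_\mu(v)\le3\eps+2r\eta\,d(v)\qquad\text{for all }v\in\Sigma .
\end{equation}

Call \emph{chain} a finite sequence $v_0=u,v_1,v_2,\dots$ in $\Sigma$ with $\|v_{i+1}-v_i\|^2\le\eps$, and let $\cC$ be the set of endpoints of chains. This set contains $u$ and is at distance at least $\sqrt\eps$ from $\Sigma\setminus\cC$, so it is a trap. We have $|\tau(u)-\tau^\mu|\le\sqrt{C_1\eps}$. Hence (a) holds if $d\le\sqrt\eps$ on $\cC$. Otherwise, we fix a chain whose endpoint satisfies $d>\sqrt\eps$, and we prove (b).

Let $\rho\in[\eps/\eta,\sqrt\eps]$ and let $k$ be the first index with $d(v_k)>\rho$. By \eqref{cone} and Lemma \ref{pair}(i), applied to $v_{k-1}$ and $v_k$,
$$
d(v_k)\le\rho+B\big(3\eta\rho+2r\eta\,d(v_k)\big),
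$$
and therefore $d(v_k)\le2\rho$. Using \eqref{cone} again, we get $e_\mu(v_i)\le w:=7r\eta\rho$ for all $i\le k$. Choose $j$ with $|\tau_j(v_k)-\tau_j(u)|>\rho$. Let $I_\rho$ be the interval of those $t$ between $\tau_j(u)$ and $\tau_j(v_k)$ for which $\rho/2<|t-\tau_j(u)|<\rho$. It is contained in $Z_j\cap Y_\mu$.

The numbers $\tau_j(v_0),\dots,\tau_j(v_k)$ go from one side of $I_\rho$ to the other, with steps of length at most $Bw$ by Lemma \ref{pair}(i). Any closed interval of length $3Bw$ in the closure of $I_\rho$ thus contains one of these numbers in its first third and another one in its last third. By Lemma \ref{pair}(ii), its $\nu$-measure is at least $1/4$. Since $\nu$ has no atoms,
$$
\nu(I_\rho)\ge\frac14\Big\lfloor\frac{\rho}{6Bw}\Big\rfloor=\frac14\Big\lfloor\frac1{42rB\eta}\Big\rfloor\ge\frac1{336\,rB\eta}.
$$
We apply this with $\rho=2^{-i}\sqrt\eps$ for all integers $0\le i\le\log_2(\eta/\sqrt\eps)$. There are at least $\frac13(1+\log(\eta^2/\eps))$ such integers. The corresponding intervals are pairwise disjoint: two of them lie either in different sets $Z_j$, or at different distances from the same point $\tau_j(u)$. This proves (b) with $\kappa=1/(1008\,rB)$.
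\end{proof}

\subsection{Main results}

We introduce the sets of prices
\begin{align*}
\Lambda(\eps)&:=\big\{\lambda\in\Lambda\,;\,\textstyle\min_\cA e_\lambda\le\eps\big\},\\
\Lambda(\eps,E)&:=\big\{\lambda\in\Lambda(\eps)\,;\,J_\lambda\text{ has no $E$-trap in }\cA\big\},
\end{align*}
and we recall that $N^*$ is defined in \eqref{Nstar}.

\begin{thm}\label{main}
Assume {\rm(H1)--(H4)}. There are $c,C,E_0>0$ such that, for every trial set $\cA$ of dimension at most $N$ and all $0<\eps\le E\le E_0$,
\begin{equation}\label{mainineq}
\big(\meas\Lambda(\eps,E)\big)^2\le C\Big(E+\frac N{N^*(\eps,E)}\Big).
\end{equation}
In particular, suppose that for every $\lambda\in\Lambda$ one has $\min_\cA e_\lambda\le\eps$ and all local minimizers of $J_\lambda$ on $\cA$ have excess at most $E$. Then $N\ge c\,N^*(\eps,E)$.
\end{thm}

\begin{proof}
Take $E_0\le\min(e_0,1)$, and set
$$
\delta:=3LC_2\sqrt\eps,\qquad k:=\big\lceil\sqrt{E/\eps}\,\big\rceil,\qquad\mathcal L:=1+\log(E/\eps),
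$$
so that $3LC_2\sqrt E\le k\delta\le6LC_2\sqrt E$. We record two consequences of (H3).
\begin{enumerate}[(F1)]
\item If $|\mu-\mu'|\ge\delta$, then $|\tau_j^\mu-\tau_j^{\mu'}|\ge3C_2\sqrt\eps$ for all $j$. Thus $Y_\mu$ and $Y_{\mu'}$ are disjoint, and so are any two traps given by Proposition \ref{dicho}(a) for $\mu$ and $\mu'$.
\item If $|\lambda-\mu|\ge k\delta$, then a trap given by Proposition \ref{dicho}(a) is an $E$-trap. Indeed, $|\tau^\lambda-\tau^\mu|\ge3C_2\sqrt E$, whereas an element $v$ of the trap with $e_\lambda(v)\le E$ would give, by Lemma \ref{structure}, $|\tau^\lambda-\tau^\mu|\le\sqrt{C_1E}+C_2\sqrt\eps\le2C_2\sqrt E$.
\end{enumerate}

We may assume that $\Lambda(\eps,E)$ is not empty. Let $\mu_1<\dots<\mu_M$ be a maximal family in this set with mutual distances at least $\delta$. Then $\meas\Lambda(\eps,E)\le2M\delta$. Put $\eta:=4k|\Lambda|/M$. If $M<2k$ or $\eta>\eta_0$, then $M\delta=O(k\delta)=O(\sqrt E)$ and \eqref{mainineq} holds.

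Suppose now that $M\ge2k$ and $\eta\le\eta_0$. The $M-k$ differences $\mu_{i+k}-\mu_i$ have a sum of at most $k|\Lambda|$, so at most $M/4$ of them exceed $\eta$. Hence at least $M/4$ indices satisfy
$$
k\delta\le\mu_{i+k}-\mu_i\le\eta .
$$
In particular, $\eta^2\ge E\ge\eps$. For these indices, we apply Proposition \ref{dicho} with $\mu=\mu_i$ and $\lambda=\mu_{i+k}$. Case (a) is excluded by (F2), since $\lambda\in\Lambda(\eps,E)$. Summing the inequalities (b) and using (F1) and \eqref{nu}, we get
$$
rN\ge\frac M4\,\frac{\kappa\mathcal L}{\eta}=\frac{\kappa\mathcal LM^2}{16k|\Lambda|}.
$$
As $k\delta^2=O(\sqrt{\eps E})$, this gives $(M\delta)^2=O(N/N^*(\eps,E))$ and proves \eqref{mainineq}.

Under the hypothesis of the last assertion, $\Lambda(\eps,E)=\Lambda$ by Remark \ref{rem-trap}. It then suffices to choose $E_0$ with $CE_0\le|\Lambda|^2/2$.
\end{proof}

The next theorem bounds the accuracy alone and counts the traps.

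\begin{thm}\label{many}
Assume {\rm(H1)--(H4)}. There are $C,E_0>0$ such that the following holds for every trial set of dimension at most $N$ and all $0<\eps\le E\le E_0$.
\begin{enumerate}[\rm(i)]
\item One has $\meas\Lambda(\eps)\le CN\sqrt\eps$.
\item If $\Lambda(\eps)=\Lambda$, then $J_\lambda$ has at least $\sqrt{E/\eps}$ pairwise disjoint $E$-traps for all $\lambda\in\Lambda$ outside a set of measure at most $CN/N^*(\eps,E)$.
\end{enumerate}
\end{thm}

\begin{proof}
We keep the notation $\delta,k,\mathcal L$ of the previous proof.

(i) Let $\mu_1<\dots<\mu_M$ be a maximal family in $\Lambda(\eps)$ with gaps $\delta_i:=\mu_{i+1}-\mu_i\ge\delta$. Choose $v_i\in\cA$ with $e_{\mu_i}(v_i)\le\eps$. By Lemma \ref{structure} and (H3), there is a constant $C_3\ge1$ such that
$$
e_{\mu_i}(v_{i+1})\le\eps+\delta_i\,|\theta(v_{i+1})-\theta(u^{\mu_i})|\le C_3\delta_i^2 .
$$
The mapping $\mu\mapsto\tau_1^\mu$ is monotone by (H3), and $|\tau_1(v_i)-\tau_1^{\mu_i}|\le\delta/(3L)$. So the sequence $\tau_1(v_i)$ is monotone, with gaps of at least $\delta_i/(3L)$. If $\delta_i$ is smaller than a suitable constant $\bar\delta>0$, Lemma \ref{pair}(ii) applies with $w=C_3\delta_i^2$, and the corresponding gap has $\nu$-measure at least $1/4$. Hence $M-1\le4rN+|\Lambda|/\bar\delta$. We conclude with $\meas\Lambda(\eps)\le2M\delta$.

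(ii) Put $\eta:=3k\delta\ge\sqrt E$. For $E_0$ small enough, $\eta\le\min(\eta_0,|\Lambda|/2)$. Let $\mathcal H$ be the set of points $\mu$ of the grid $\Lambda\cap\delta\mathbb Z$ with $\nu(Y_\mu)\ge\kappa\mathcal L/\eta$. By (F1) and \eqref{nu}, $\#\mathcal H\le rN\eta/(\kappa\mathcal L)$.

For every $\lambda\in\Lambda$, at least $2k$ grid points satisfy $k\delta\le|\mu-\lambda|\le\eta$. By Proposition \ref{dicho}, (F1) and (F2), those which are not in $\mathcal H$ give pairwise disjoint $E$-traps of $J_\lambda$. If $J_\lambda$ does not have $k$ pairwise disjoint $E$-traps, then $\lambda$ belongs to at least $k$ of the intervals $[\mu-\eta,\mu+\eta]$, $\mu\in\mathcal H$. The set of such $\lambda$ has measure at most
$$
\frac{2\eta\,\#\mathcal H}{k}\le\frac{18\,rNk\delta^2}{\kappa\mathcal L}\le\frac{CN}{N^*(\eps,E)}.\qedhere
$$
\end{proof}

\begin{cor}\label{seq}
Assume {\rm(H1)--(H4)}. For each $N$, let $\cA_N$ be a trial set of dimension at most $N$.
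\begin{enumerate}[\rm(i)]
\item Suppose that $\sup_{\lambda\in\Lambda}\min_{\cA_N}e_\lambda=O(N^{-2})$. Then there is $c>0$ such that, for large $N$, $J_\lambda$ has at least $cN$ pairwise disjoint $E_0$-traps in $\cA_N$ for all $\lambda\in\Lambda$ outside a set of measure $O(1/\log N)$.
\item Let $0<\eps_N\le E_N\to0$ with $N=o(N^*(\eps_N,E_N))$. Consider the prices $\lambda\in\Lambda$ for which $\min_{\cA_N}e_\lambda=O(\eps_N)$ and the supremum of $e_\lambda$ over the local minimizers on $\cA_N$ is $O(E_N)$, with constants that may depend on $\lambda$. These prices form a null set.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{many}(ii) with $E=E_0$ and $\eps$ a constant multiple of $N^{-2}$. A price as in (ii) belongs, for some integer $q\ge1$ and all large $N$, to the set $\Lambda(q\eps_N,qE_N)$ associated with $\cA_N$. For fixed $q$, the measure of this set tends to zero by \eqref{mainineq}. So these prices are covered by countably many null sets.
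\end{proof}

Part (ii) applies for instance to $\eps_N=E_N=o(1/N)$, and to $\eps_N=N^{-1-\beta}$, $E_N=N^{-1+\beta}$ with $0<\beta<1$.

\section{Sharpness of the bounds: an example with a single crossing}\label{sec-ex}

\subsection{The problem and its weak minima}

We consider a point that drifts out of $K$ and can be slowed down at a quadratic cost. Let $n=m=2$, $T=3$, $\Lambda=[1/8,1/4]$, and
\begin{equation}\label{ex}
\begin{gathered}
f(x,u)=\big(1-u_1,\tfrac12|u|^2\big),\qquad U=\big\{u\,;\,|u|^2\le\tfrac14\big\},\\
x_0=(-1,0),\qquad g(x)=x_1,\qquad\phi(x)=x_2 .
\end{gathered}
\end{equation}
The velocity set $\{(1-y_1,y_2)\,;\,y_1^2/2\le y_2\le1/8\}$ is compact and convex. Since $1/2\le\dot x_1\le3/2$, every trajectory has exactly one crossing time $\tau=\tau(u)\in[2/3,2]$, and
$$
\int_0^\tau u_1\,\dd t=\tau-1,\qquad J_\lambda(u)=\tfrac12\|u\|^2+\lambda(3-\tau).
$$
For $\tau\in[2/3,2]$, the control $\omega_\tau:=(1-1/\tau,0)\,\mathds{1}_{(0,\tau)}$ is admissible and has crossing time $\tau$. If $\tau=\tau(u)$, then $u-\omega_\tau$ is orthogonal to $\omega_\tau$, and $\|\omega_\tau\|^2=(\tau-1)^2/\tau$. It follows that
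\begin{equation}\label{exact}
e_\lambda(u)=\frac12\|u-\omega_\tau\|^2+\frac{(\tau-\tau^\lambda)^2}{2\tau(\tau^\lambda)^2},\qquad\tau^\lambda:=\frac1{\sqrt{1-2\lambda}}\in\Big[\frac2{\sqrt3},\sqrt2\Big].
\end{equation}
So $u^\lambda=\omega_{\tau^\lambda}$, and (H1)--(H3) hold with $r=1$. The feasible pairs of \eqref{P} are exactly the pairs $z(u)$, and $\tilde J_\lambda(z(u))=J_\lambda(u)$. Moreover,
$$
\|u\circ\pi_\tau-\tilde u^\lambda\|\le\sqrt{3/2}\,\|u-\omega_\tau\|+|1/\tau-1/\tau^\lambda| .
$$
Hence (H4) also follows from \eqref{exact}.

\begin{prop}\label{weak}
Consider problem \eqref{ex}. Let $\lambda\in\Lambda$, $\tau\in(1,2)$ and $p:=1-1/\tau$. If $p(1-p)<\lambda<p$, then $\omega_\tau$ is a strict local minimizer of $J_\lambda$ for the $L^\infty$-norm. Unless $\tau=\tau^\lambda$, the pair $z(\omega_\tau)$ has no Lagrange multiplier for \eqref{P}, singular or not.
\end{prop}

For $\lambda=1/4$, this applies to every $\tau\in(4/3,2)$, whereas $\tau^\lambda=\sqrt2$.

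\begin{proof}
Let $u=\omega_\tau+v$ be admissible and put $y:=\int_0^\tau v_1\,\dd t$. The first coordinate of $x_u(\tau)$ is $-y$, and
$$
J_\lambda(u)-J_\lambda(\omega_\tau)=\tfrac12\|v\|^2+py-\lambda(\tau(u)-\tau).
$$
If $y\ge0$, then $\tau(u)-\tau\le y/(1-\|v\|_\infty)$. If $y<0$, then $\tau-\tau(u)\ge|y|/(1-p+\|v\|_\infty)$. In both cases, the difference of costs is at least $\frac12\|v\|^2$ when $\|v\|_\infty$ is small.

At $z(\omega_\tau)$, the control constraint is inactive and the crossing constraint has a non-zero derivative, so there is no singular multiplier. A non-singular one would make $\tilde J_\lambda$ stationary along the smooth feasible curve $\tau\mapsto z(\omega_\tau)$. By \eqref{exact}, this happens only at $\tau^\lambda$.
\end{proof}

\begin{rem}
On a uniform grid with $N$ cells, the piecewise constant controls with $u_2=0$ contain $\omega_\tau$ for every node $\tau\in[2/3,2]$. By \eqref{exact}, their accuracy is $O(N^{-2})$, so the order in Theorem \ref{many}{\rm(i)} is attained. On the other hand, the restriction of \eqref{P} to the pairs $((p,0)\mathds{1}_{(0,1)},\tau)$ has two scalar variables and contains the exact solution for every price. It has no other local minimizer, since $J_\lambda(\omega_\tau)$ is strictly convex in $\tau$.
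\end{rem}

\subsection{Spaces of optimal dimension}

We now construct spaces for which the squared distance to a unit jump at time $\tau$ is a slowly varying function of $\tau$. Let $(A_k)_{k\ge0}$ be a periodic sequence in $(0,1/10]$. Set $t_0:=0$ and $t_{k+1}:=t_k+A_k+A_{k+1}$. We parametrize $[t_k,t_{k+1}]$ by
\begin{equation}\label{angle}
t=t_k+A_k\sin\vartheta+A_{k+1}(1-\cos\vartheta),\qquad0\le\vartheta\le\pi/2,
\end{equation}
and on this interval we put
$$
h_k(t):=\frac{A_k\cos\vartheta}{A_k\cos\vartheta+A_{k+1}\sin\vartheta},\qquad h_{k+1}(t):=1-h_k(t),
$$
the other functions $h_i$ being zero there. This is a continuous partition of unity with $h_k(t_k)=1$. Let $N$ be the least integer with $t_{N-1}>2$, so that $t_N<3$. We define
$$
\varphi_k:=\Big(h_k,\ (-1)^k\sqrt{h_k(1-h_k)}\Big),\qquad S:=\operatorname{span}(\varphi_0,\dots,\varphi_{N-1}),\qquad\cA:=S\cap\cU .
$$
The alternating sign plays the same role as in the local cosine bases of \cite{CM}: it makes overlapping functions orthogonal. Here the orthogonality holds pointwise. Since $|\varphi_k|^2=h_k$, we have $|\sum_kc_k\varphi_k|^2=\sum_kc_k^2h_k$. Consequently, $\cA$ corresponds to the cube $\max_k|c_k|\le1/2$.

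Let $R_k(\tau):=\int_0^\tau h_k\,\dd t$ and $M_k:=R_k(3)=\|\varphi_k\|^2$. For $\tau\in[2/3,2]$, we set
$$
\Pi_\tau:=\sum_{k<N}\frac{R_k(\tau)}{M_k}\,\varphi_k,\qquad W(\tau):=\tau-\sum_{k<N}\frac{R_k(\tau)^2}{M_k}.
$$
These are the projection of $(1,0)\mathds{1}_{(0,\tau)}$ onto $S$ and the squared distance from that function to $S$. The function $W$ is of class $C^1$.

\begin{lem}\label{W}
Let $\tau\in[2/3,2]\cap[t_k,t_{k+1}]$, with parameter $\vartheta$ in \eqref{angle}. Then
$$
W(\tau)=\tfrac12\big(A_k\cos^2\vartheta+A_{k+1}\sin^2\vartheta\big),\qquad|W'(\tau)|\le\frac{|A_{k+1}-A_k|}{\max(A_k,A_{k+1})}.
$$
\end{lem}

\begin{proof}
We have $1\le k\le N-2$. On $[t_k,t_{k+1}]$, $h_k\,\dd t=A_k\cos\vartheta\,\dd\vartheta$ and $h_{k+1}\,\dd t=A_{k+1}\sin\vartheta\,\dd\vartheta$. Therefore $M_i=2A_i$ for $1\le i<N$, and
$$
R_k(\tau)=A_k(1+\sin\vartheta),\qquad R_{k+1}(\tau)=A_{k+1}(1-\cos\vartheta).
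$$
Since $\sum_iR_i(\tau)=\tau$, we have $W=\sum_iR_i(M_i-R_i)/M_i$. Only the indices $k$ and $k+1$ contribute, which gives the first formula. It follows that
$$
W'(\tau)=\frac{(A_{k+1}-A_k)\sin\vartheta\cos\vartheta}{A_k\cos\vartheta+A_{k+1}\sin\vartheta},
$$
and the denominator is at least $\max(A_k,A_{k+1})\sin\vartheta\cos\vartheta$.
\end{proof}

\begin{lem}\label{loc}
Let $\lambda\in\Lambda$.
\begin{enumerate}[\rm(i)]
\item If $\tau\in[2/3,2]$ and $p\in[0,1/2]$ satisfy $p(\tau-W(\tau))=\tau-1$, then $p\Pi_\tau\in\cA$ and
$e_\lambda(p\Pi_\tau)\le\frac18W(\tau)+\frac12(\tau-\tau^\lambda)^2$.
\item If $u$ is a local minimizer of $J_\lambda$ on $\cA$ and $\tau=\tau(u)$, then
$$e_\lambda(u)\le\tfrac18W(\tau)+\tfrac12\big(|W'(\tau)|+W(\tau)\big)^2.$$
\end{enumerate}
\end{lem}

\begin{proof}
(i) The coefficients of $u:=p\Pi_\tau$ lie in $[0,1/2]$, so $u\in\cA$. We have $\int_0^\tau u_1\,\dd t=p(\tau-W)=\tau-1$, and thus $\tau(u)=\tau\ge1$. Furthermore,
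$$
\|u-\omega_\tau\|^2=p^2(\tau-W)-\frac{(\tau-1)^2}{\tau}=\frac{\tau-1}{\tau}\,pW\le\frac W4 .
$$
We conclude with \eqref{exact}.

(ii) By the implicit function theorem, the crossing time is a $C^1$ function of the coefficients $c_k$, with partial derivatives $R_k(\tau)/(1-u_1(\tau))$. Hence
$$
\frac{\partial J_\lambda}{\partial c_k}=M_kc_k-pR_k(\tau),\qquad p:=\frac\lambda{1-u_1(\tau)}\in\Big(0,\frac12\Big].
$$
The number $pR_k(\tau)/M_k$ belongs to $[0,1/2]$. If $c_k$ were different from it, moving $c_k$ towards it would be feasible and would decrease the cost. So $u=p\Pi_\tau$. The crossing condition then reads $p(\tau-W)=\tau-1$, and (i) applies.

It remains to estimate $\tau-\tau^\lambda$. We have $u_1(\tau)=p\sum_kR_k(\tau)h_k(\tau)/M_k=p(1-W')/2$, so the definition of $p$ gives
$$
p-\tfrac12p^2=\lambda-\tfrac12p^2W' .
$$
The number $p^\lambda:=1-1/\tau^\lambda\in(0,1/2)$ satisfies $p^\lambda-\frac12(p^\lambda)^2=\lambda$. Thus $|p-p^\lambda|\le|W'|/4$. Finally, $\tau=(1-pW)/(1-p)$ and $\tau^\lambda=1/(1-p^\lambda)$, whence
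$|\tau-\tau^\lambda|\le4|p-p^\lambda|+W\le|W'|+W$.
\end{proof}

We can now show that Theorem \ref{main} gives the right order.

\begin{thm}\label{sharp}
Consider problem \eqref{ex}. There is an absolute constant $C$ such that, for all $0<\eps\le E\le1/400$, some linear space $S$ of continuous functions with $\dim S\le C\,N^*(\eps,E)$ has the following two properties for every $\lambda\in\Lambda$:
\begin{itemize}
\item the set $S\cap\cU$ contains a control with excess at most $\eps$;
\item every local minimizer of $J_\lambda$ on $S\cap\cU$ has excess at most $E$.
\end{itemize}
Consequently, for small $E$, the least dimension of a space with these properties lies between two constant multiples of $N^*(\eps,E)$.
\end{thm}

\begin{proof}
We use a geometrically graded mesh. Let $a:=\eps/5$ and $\eta:=\sqrt E$, so that $\sqrt a\le\eta\le1/20$. Let $q$ be the least integer with $(1+\eta)^q\ge1+\eta/\sqrt a$, and set
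$$
A_k:=a\,(1+\eta)^{\operatorname{dist}(k,\,2q\mathbb Z)} .
$$
By the choice of $q$,
$$
\frac\eta{\sqrt a}\le(1+\eta)^q-1\le\frac\eta{\sqrt a}\,(1+\eta+\sqrt a)\le\frac{11}{10}\,\frac\eta{\sqrt a}.
$$
Hence $A_k\le a+\frac{11}{10}\eta\sqrt a\le E$. The nodes $t_{2qi}$, $i\ge0$, are equally spaced, with spacing
$$
t_{2q}=2(2+\eta)\,a\,\frac{(1+\eta)^q-1}{\eta}\in\big[4\sqrt a,\,6\sqrt a\big].
$$
It follows that $N\le1+2q\big(1+1/(2\sqrt a)\big)$. Since $q\le1+2\eta^{-1}\log(1+\eta/\sqrt a)$, we obtain $N\le C\,N^*(\eps,E)$.

By Lemma \ref{W}, $W\le E/2$ and $|W'|\le\sqrt E$ on $[2/3,2]$. By Lemma \ref{loc}(ii), the excess of any local minimizer is at most $E/16+\frac12(\sqrt E+E/2)^2\le E$.

Given $\lambda\in\Lambda$, choose a node $\tau=t_{2qi}$ with $|\tau-\tau^\lambda|\le3\sqrt a\le0.07$. Then $\tau\in[1,3/2]$ and $W(\tau)=a/2$, so that $p:=(\tau-1)/(\tau-W(\tau))\in[0,1/2]$. Lemma \ref{loc}(i) gives $e_\lambda(p\Pi_\tau)\le a/16+9a/2\le\eps$. The last assertion follows from Theorem \ref{main}.
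\end{proof}

\section{Conclusion}

Under (H1)--(H4), a fixed space of controls cannot replace the change of time of \cite{BP}. Over an interval of prices, accuracy $\eps$ together with local minimizers of excess at most $E$ requires a dimension of order $(1+\log(E/\eps))/\sqrt{\eps E}$, even when two variables suffice after the transformation. The bound concerns trial sets chosen independently of the price, so it does not apply to grids that are adapted to the solution. We have shown that it is attained in one example, and we do not know whether it is attained for every problem satisfying (H1)--(H4). It would also be interesting to decide whether, with $r$ crossing times, the number of traps in Theorem \ref{many} can be raised to the order $(E/\eps)^{r/2}$.

\end{document}
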